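# The oracle complexity of minimizing functions with stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimireddy, Stich and Jaggi proved that Newton's method minimizes a convex function with a $c$-stable Hessian in $O(c^2\log(1/\varepsilon))$ steps. We determine how far this can be improved: the optimal dimension-free oracle complexity is $\Theta(c^{3/2}\log(1/\varepsilon))$. The lower bound holds for (i) randomized algorithms which (ii) see derivatives of every order, even if (iii) the function is smooth, strongly convex and stable everywhere. An affine-invariant accelerated Newton method matches it, assuming stability only on the initial level set. In particular, the usual square-root gain from acceleration is impossible on this class.

## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^N}f(x)$ for a twice differentiable convex function $f$, and the damped Newton update

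$$x_{t+1}\leftarrow x_t-\tfrac1c[\nabla^2f(x_t)]^\dagger\nabla f(x_t).\tag{1}$$

Karimireddy, Stich and Jaggi [1] call the Hessian *$c$-stable* if the second derivative of $f$ along any chord of the initial level set varies by a factor of at most $c$. Under this condition, they show that (1) reduces the optimality gap to a fraction $\varepsilon$ of its initial value in $O(c^2\log(1/\varepsilon))$ steps. They close by suggesting that the method can be accelerated, without giving a rate. By analogy with gradient descent, one would expect $c^2$ to become $c$. We show that the correct answer is $c^{3/2}$.

**A new exponent.** Stability compares the Hessians at two points only in the direction joining them. Suppose we use the Hessian at the current point as a metric. Toward the minimizer, the curvature stays above $1/c$. An accelerated method, however, also moves along lines which miss the current point, and there the curvature can reach $c^2$. The effective condition number is thus $c^3$. The main difficulty is to show that no algorithm can avoid paying its square root, even with a fresh Hessian at every step.

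**Our contributions.** Our main result is an $\Omega(c^{3/2}\log(1/\varepsilon))$ lower bound for all algorithms (Section 4). It matches, up to an absolute constant, the method that we analyze in Section 3. In Section 5 we extend this rate to approximate Hessians and proximal steps when $f$ is stable everywhere. Finally, in Section 6 we show that the optimal exponent drops to $1$ under the stronger matrix form of stability, and that Newton's method has exponent $2$ even with exact line search.

**Related work.** Gower et al. [2] extend the unaccelerated rate of [1] to sketched Newton steps. The closest algorithm is that of Carmon et al. [3], who run accelerated gradient descent with a frozen Hessian, as we do. They minimize over a ball using $\tilde O(c)$ linear systems, assuming $\nabla^2f(x)\preceq c\nabla^2f(y)$. They remark that a variant also works under the condition of [1]. Theorem 2 shows that no variant can keep the linear dependence on $c$. The rates for quasi-self-concordant functions in [3, 4] depend on a different parameter.

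We know of no earlier lower bound for the class of [1], apart from the $\sqrt c$ dependence inherited from functions with condition number $c$ [5, 6]. Our construction uses several known ideas:

- Nesterov's quadratic chain [7];
- flattening a function locally so that its Hessian is uninformative [5, 8];
- smoothing by infimal convolution [9];
- random embeddings [10, 11], and the standard logarithmic cutoff.

The main new ingredient is an obstacle problem which conceals large curvature from every *line* through a query point.

## 2 Stable Hessians

### 2.1 Definitions

Let $\mathcal Q=\{x:f(x)\le f(x_0)\}$ be bounded, let $x^\star$ be a minimizer with value $f^\star$, and let $\Delta=f(x_0)-f^\star>0$. We write $\nabla^2f(x)[d]=\|d\|_x^2=d^\top\nabla^2f(x)d$.

**Assumption 1** ($c$-stable Hessian [1]). For all distinct $u,v\in\mathcal Q$,
$$0<\|v-u\|_v^2\le c\,\|v-u\|_u^2 .$$

An *oracle call* at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$. An *algorithm* chooses $x_t$ as a measurable function of a random seed and the answers at $x_0,\dots,x_{t-1}$. We count its output among the points $x_t$.

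### 2.2 Consequences of stability

Define the *slack* $s(x)=f(x_0)-f(x)$ and the Newton decrement $\lambda(x)^2=\nabla f(x)^\top[\nabla^2f(x)]^\dagger\nabla f(x)$. The first lemma is essentially contained in [1]. Lemmas not proved in the main text are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, for $u,v\in\mathcal Q$,*

$$\tfrac1{2c}\|v-u\|_u^2\le f(v)-f(u)-\langle\nabla f(u),v-u\rangle\le\tfrac c2\|v-u\|_u^2,\tag{2}$$

$$\|u-x^\star\|_u^2\le2c\,(f(u)-f^\star),\qquad\|v-u\|_u^2\le8c\,s\big(\tfrac{u+v}2\big).\tag{3}$$

*The step (1) from $u$ decreases $f$ by at least $\lambda(u)^2/(2c)\ge(f(u)-f^\star)/c^2$.*

The next lemma turns stability along chords into a matrix inequality, at the price of squaring $c$.

**Lemma 2.** *Under Assumption 1, let $s=s(y)>0$. Let $\Omega\subseteq\mathcal Q$ be convex and contain every $x\in\mathcal Q$ with $\|x-y\|_y^2\le2s/c$. If the slack is at most $7s$ on $\Omega$, then*
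$$\nabla^2f(x)\preceq112c^2\,\nabla^2f(y)\quad\text{for all }x\in\Omega .$$

*Proof.* Since $y$ is interior to $\mathcal Q$, we have $\nabla^2f(y)\succ0$. Take any $d$ with $\|d\|_y^2=2s/c$, and choose its sign so that $\langle\nabla f(y),d\rangle\le0$. By (2), $f(y+td)\le f(y)+t^2s$ as long as $y+td\in\mathcal Q$. So the ray cannot reach the boundary of $\mathcal Q$ before $t=1$, and $y+d\in\Omega$. Apply the second inequality of (3) to the chords from $x$ to $y$ and from $x$ to $y+d$:
$$\|d\|_x^2\le\big(\|y+d-x\|_x+\|y-x\|_x\big)^2\le4\cdot56cs=112c^2\|d\|_y^2.\qquad\square$$

## 3 Convergence of accelerated Newton's method

The algorithm runs in phases and uses one Hessian per phase. Restarting whenever the slack doubles keeps the iterates in a region where Lemma 2 applies.

**Algorithm 1** (Restarted accelerated Newton). Given $x_0$ and $c$, set $L=112c^2$, $M=\lceil30c^{3/2}\rceil$ and $y=x_0$. Repeat the following phase.

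1. If $\lambda(y)^2\ge2c\,s(y)$, apply the step (1) to $y$.
2. Otherwise set $a_{-1}=a_0=y$, and for $j=0,1,\dots$ compute
$$b_j=a_j+\tfrac{j-1}{j+2}(a_j-a_{j-1}),\qquad a_{j+1}=b_j-\tfrac1L[\nabla^2f(y)]^{-1}\nabla f(b_j).$$
Stop at the first $J$ with $s(a_J)\ge2s(y)$ or $J=M$, and set $y\leftarrow a_J$.

**Theorem 1.** *Given Assumption 1 and $\varepsilon\in(0,1)$, Algorithm 1 finds $y$ with $f(y)-f^\star\le\varepsilon\Delta$ within*
$$62\,c^{3/2}\big(5+\log_2(1/\varepsilon)\big)$$
*oracle calls. At most $2+\log_2(c^2/\varepsilon)$ of these calls use the Hessian.*

Fix a phase which uses Step 2, and write $s=s(y)>0$. We choose a comparison point $u$ and a region $\Omega$, with $R=\|u-y\|_y$.

- In a *late* phase, $s\ge\Delta/3$. Take $u=x^\star$ and $\Omega=\mathcal Q$.
- In an *early* phase, $s<\Delta/3$. Take $u$ to be the point of slack $3s$ nearest to $y$ in $\|\cdot\|_y$, and $\Omega=\{x\in\mathcal Q:\|x-y\|_y\le3R\}$.

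In an early phase,

$$2s/c\le R^2\le12cs^2/\Delta.\tag{4}$$

The left inequality holds because $2s=f(y)-f(u)\le\lambda(y)R$ and $\lambda(y)^2<2cs$. For the right one, the point $y+\frac{2s}{\Delta-s}(x^\star-y)$ has slack at least $3s$, so (3) gives $R^2\le8cs^2/(\Delta-s)$. Further, the slack is at most $3s$ within distance $R$ of $y$. By concavity it is at most $7s$ within distance $3R$.

Lemma 2 therefore gives $\nabla^2f\preceq L\nabla^2f(y)$ on $\Omega$ in both kinds of phase. The usual accelerated bound follows once we check that the iterates stay in $\Omega$.

**Lemma 3.** *For $1\le j\le J$, we have $f(a_j)-f(u)\le2LR^2/(j+1)^2$.*

**Proof of Theorem 1.** A phase costs at most $2J$ calls, where $J=1$ for Step 1. Note that $M^2\ge8Lc$. The first phase uses Step 1 and produces slack at least $\Delta/c^2$. By Lemma 1, every later use of Step 1 at least doubles the slack.

Consider Step 2 in an early phase. If $j\ge1$ and $s(a_j)<2s$, then $f(a_j)-f(u)>s$. By Lemma 3 and (4),
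$$(j+1)^2<24Lcs/\Delta\le M^2\cdot3s/\Delta<M^2.$$
So the phase ends by doubling the slack, and $J\le1+M\sqrt{3s/\Delta}$. There are at most $2\log_2c$ phases with $0<s<\Delta/3$. Summing a geometric series, these phases and the first one cost at most $2+4\log_2c+7M\le8M$ calls.

Once $s\ge\Delta/3$, each phase halves the gap $\Delta-s$. If the slack doubles, this holds because $\Delta-2s\le(\Delta-s)/2$. Otherwise $J=M$, and Lemma 3 with (3) gives
$$f(a_M)-f^\star\le\frac{4Lc}{(M+1)^2}(f(y)-f^\star)\le\tfrac12(f(y)-f^\star).$$
Thus $\lceil\log_2(1/\varepsilon)\rceil$ further phases suffice, and $M\le31c^{3/2}$ gives the stated count. $\square$

## 4 A matching lower bound

**Theorem 2.** *Let $c\ge40$, $T\ge1$ and $\delta\in(0,1)$. There are a dimension $N$ and a random function $f$, always infinitely differentiable, strongly convex and $c$-stable on all of $\mathbb R^N$, with the following property. Every algorithm started at $x_0=0$ satisfies, with probability at least $1-\delta$,*
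$$\min_{t\le T}f(x_t)-f^\star\ \ge\ \frac13\exp\Big(-\frac{1500\,T}{c^{3/2}}\Big)\,\Delta .$$
*For each deterministic algorithm, a single such function exists in dimension $O(T^2+c^3)$.*

Together with Theorem 1, this shows that the complexity is $\Theta(c^{3/2}\log(1/\varepsilon))$ for all $c\ge40$ and $\varepsilon\le1/4$.

Throughout this section,
$$\kappa=\lfloor c/40\rfloor,\qquad W=\lceil3\kappa^{3/2}\rceil,\qquad n=T+2W.$$
The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ in the proofs may depend on $\kappa$ and $n$, but never on $N$.

### 4.1 A chain with obstacles

We would like to use Nesterov's quadratic with spectrum between $1/\kappa$ and about $\kappa^2$, while showing the algorithm curvature about $1$ in the undiscovered directions. This violates stability, since a line through the query point would meet curvature $\kappa^2$. We therefore replace the stiff part of the quadratic by a function which is just as stiff at the minimizer, but softer along such lines.

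Let $(Dv)_i=v_{i+1}-v_i$. For a vector $x$ of any length, define

$$\Psi(x)=\min\Big\{\tfrac{\kappa^2}2\|(Dv)_+\|^2+\tfrac12\|v-x\|^2\ :\ v\ge x,\ v_1=x_1\Big\}.\tag{5}$$

For $x\in\mathbb R^n$ and $1\le k\le n$, write $x_{\le k}=(x_1,\dots,x_k)$ and define
$$B_k(x)=\kappa\sum_{i<k}(Dx)_i^2+\frac1\kappa\sum_{i\le k}x_i^2,\qquad C_k(x)=\sum_{i\ge k}\Big(1+\frac\kappa{i-k+1}\Big)x_i^2,$$
$$g_k(x)=\Psi(x_{\le k})+\Psi(-x_{\le k})+\tfrac12B_k(x)+\tfrac12C_k(x)-x_1 .$$
The hard function is $g_n$. The function $g_k$ is a substitute for it which reveals only the first $k$ coordinates of the chain.

**Lemma 4.** *The functions $g_k$ are $1/\kappa$-strongly convex and have Lipschitz gradients. They are twice differentiable on a common set of full measure, whose points we call regular. With $K=39\kappa$:*

*(i) If $k<n$ and $x_{\ge k}=0$, then $g_k$ and $g_{k+1}$ have the same value and gradient at $x$.*

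*(ii) For regular $x,y$, we have $\nabla^2g_k(y)\preceq K\nabla^2g_k(x)$.*

*(iii) For regular $x,y$, indices $k<m$, and any $d$ with $d_{\ge k}=y_{\ge k}$,*
$$K^{-1}\nabla^2g_k(x)[d]\le\nabla^2g_m(y)[d]\le K\,\nabla^2g_k(x)[d].$$

Part (iii) is the key estimate. The directions it covers are exactly those of chords joining $y$ to the subspace $\{x_{\ge k}=0\}$. Meanwhile, $g_n$ remains as hard as a quadratic with condition number $\kappa^3$.

**Lemma 5.** *Let $g^\star=\min g_n$. If $x_{>T}=0$, then $g_n(x)-g^\star\ge0.4\,e^{-2T/\kappa^{3/2}}(g_n(0)-g^\star)>0$.*

### 4.2 Hiding the chain

Split $\mathbb R^N$ into orthogonal blocks $S_{1,0},\dots,S_{n,0}$. In block $i$ take nested subspaces
$$S_{i,0}\supset S_{i,1}\supset\dots\supset S_{i,i}=\operatorname{span}(u_i),\qquad\|u_i\|=1 .$$
*Level $k$* consists of $u_k$ and the subspaces $S_{i,k}$ for $i\ge k$. Let $P_{i,k}$ be the orthogonal projection onto $S_{i,k}$, and $P_k=\sum_{i\ge k}P_{i,k}$. With $U=[u_1,\dots,u_n]$ and $x^\perp=x-UU^\top x$, define

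$$G_k(x)=g_k(U^\top x)+\frac12\|x^\perp\|^2+\frac\kappa2\sum_{i\ge k}\frac{\|P_{i,k}x^\perp\|^2}{i-k+1}.\tag{6}$$

Adding $\frac12C_k(U^\top x)$ to the last two terms gives
$$\frac12\|x\|^2-\frac12\sum_{i<k}\langle u_i,x\rangle^2+\frac\kappa2\sum_{i\ge k}\frac{\|P_{i,k}x\|^2}{i-k+1}.$$
Hence $G_k$ depends only on levels $1,\dots,k$.

The sum of the last two terms of (6) lies between $\frac12\|x^\perp\|^2$ and $\frac{1+\kappa}2\|x^\perp\|^2$. Passing from $k$ to $k+1$ changes it by a quadratic form in $P_kx$. So Lemma 4 also holds for the $G_k$, with the conditions $P_kx=0$ in (i) and $P_kd=P_ky$ in (iii).

We now glue these functions together. Let $\gamma>0$ be small. Let $\zeta$ be an auxiliary random variable with a fixed smooth density compactly supported in $(0,1)$. Put
$$\rho=\gamma e^{-\zeta/\gamma},\qquad\rho_0=\gamma e^{-1/\gamma},\qquad\tau_k(x)=\frac{\|P_kx\|}{\sqrt{1+\|x\|^2}} .$$
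Then $\rho_0<\rho<\gamma$. The function $\tau_k$ is $2$-Lipschitz in $x$ and nonincreasing in $k$. Let $k_\rho(x)$ be the least $k<n$ with $\tau_k(x)<\rho$, or $n$ if there is none. Define

$$F(x)=\mathbb E_\rho\,G_{k_\rho(x)}(x),\qquad f=F*\varphi,\tag{7}$$

where $\varphi$ is a fixed smooth even probability density supported in the ball of radius $\rho_0/8$.

**Lemma 6.** *If $\gamma$ is small enough in terms of $\kappa$ and $n$, then $f$ is infinitely differentiable, strongly convex and $40\kappa$-stable on $\mathbb R^N$. Moreover, $|f(x)-G_n(x)|\le O(\gamma)(1+\|x\|^2)$.*

### 4.3 Complexity analysis

**Proof of Theorem 2.** Define $f_k$ as in (7), with $\min\{k,k_\rho(x)\}$ in place of $k_\rho(x)$. It depends only on levels $1,\dots,k$. If $\tau_k(x)\le\rho_0/2$, then $k_\rho\le k$ throughout the ball of radius $\rho_0/4$ around $x$, so $f=f_k$ near $x$.

Run the algorithm, answering the query $x_t$ with $f_{t+1}$. In this run, $x_t$ depends only on the seed and on levels $1,\dots,t$. The run coincides with the true run on $f$ provided that

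$$\tau_{t+1}(x_t)\le\rho_0/2\quad\text{for all }t\le T.\tag{8}$$

For a randomized algorithm, take $\dim S_{i,k}=\Lambda^{i-k}$ for a large integer $\Lambda$. Draw each $S_{i,k}$ uniformly inside $S_{i,k-1}$, and give each $u_i$ a random sign. Conditioning on the seed and the first $t$ levels shows that $\mathbb E\,\tau_{t+1}(x_t)^2\le1/\Lambda$. By Markov's inequality, (8) fails with probability at most $4(T+1)/(\Lambda\rho_0^2)$. Since $\rho_0$ does not depend on $N$, we can make this at most $\delta$.

For a deterministic algorithm, take $\dim S_{i,k}=i-k+1$. After seeing $x_t$, choose each $S_{i,t+1}$ as a hyperplane of $S_{i,t}$ orthogonal to $x_t$. Complete the remaining levels arbitrarily. Then (8) holds, and $N=n(n+3)/2$.

Now assume (8) and fix $t\le T$. If $f(x_t)>f(0)$ there is nothing to prove. Since $G_n(x)\ge\|x\|^2/(2\kappa)-\|x\|$, Lemma 6 shows that all points with $f(x)\le f(0)$ have norm $O(1)$. It follows that
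$$f(0)=g_n(0)+O(\gamma),\qquad f^\star=g^\star+O(\gamma).$$
Also $\tau_{T+1}(x_t)\le\gamma$, so $x'=x_t-P_{T+1}x_t$ is within $O(\gamma)$ of $x_t$. Hence $f(x_t)\ge g_n(U^\top x')-O(\gamma)$, where $(U^\top x')_{>T}=0$. For small $\gamma$, Lemma 5 gives
$$f(x_t)-f^\star\ge\tfrac13e^{-2T/\kappa^{3/2}}\Delta .$$
The theorem follows from $\kappa\ge c/80$. $\square$

## 5 Approximate Hessians and proximal steps

Whether approximate and proximal Newton methods can be accelerated is left open in [1]. The answer is positive when $f$ is stable everywhere. Let $\Phi=f+\psi$, with $\psi$ proper, closed and convex, have a minimizer $x^\star$.

**Theorem 3.** *Let $f$ be $c$-stable on $\mathbb R^N$. Suppose that at any $y$ we can obtain $H$ with $\eta^{-1}H\preceq\nabla^2f(y)\preceq\eta H$. Then $\lceil3\eta c^{3/2}\rceil$ accelerated proximal gradient steps in the norm $\|\cdot\|_H$, started at $y$, halve $\Phi(y)-\Phi(x^\star)$.*

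*Proof.* Given $x,y$ and $\alpha\in(0,1)$, write $x=\alpha y+(1-\alpha)z$. By convexity,
$$f(x+\alpha td)\le\alpha f(y+td)+(1-\alpha)f(z).$$
Apply (2) on both sides, divide by $t^2$, and let $t\to\infty$ and then $\alpha\to1$. This gives $\nabla^2f(x)\preceq c^2\nabla^2f(y)\preceq\eta c^2H$.

For convex $f$ with an $L$-Lipschitz gradient, $j$ steps of FISTA from $y$ leave a gap of at most $2L\|y-x^\star\|^2/(j+1)^2$ [12, Theorem 10.34]. We use this in the norm $\|\cdot\|_H$ with $L=\eta c^2$. Optimality of $x^\star$ and stability on the chord $[x^\star,y]$ give
$$\Phi(y)-\Phi(x^\star)\ge f(y)-f(x^\star)-\langle\nabla f(x^\star),y-x^\star\rangle\ge\tfrac1{2\eta c}\|y-x^\star\|_H^2 .$$
So the gap is multiplied by at most $4\eta^2c^3/(j+1)^2$. $\square$

## 6 Comparison of rates

**Chords vs. matrices.** Call $f$ *matrix $c$-stable* if $0\prec\nabla^2f(x)\preceq c\nabla^2f(y)$ for all $x,y\in\mathcal Q$. This is the form of stability used in [3]. For $c\ge7$ and $\varepsilon\le1/4$, the complexity of this class is $\Theta(c\log(1/\varepsilon))$.

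For the upper bound, run Algorithm 1 with $L=8c$ and $M=\lceil8c\rceil$. The analysis only needs $\nabla^2f\preceq L\nabla^2f(y)$ on $\Omega$, together with $L>7c$ and $M^2\ge8Lc$.

For the lower bound, repeat Section 4 with $\kappa=\lfloor c/7\rfloor$ and
$$g_k(x)=\tfrac12B_k(x)+\tfrac12\|x_{\ge k}\|^2-x_1,\qquad G_k(x)=g_k(U^\top x)+\tfrac12\|x^\perp\|^2 .$$
These quadratics satisfy Lemma 4(i), and $\nabla^2G_m\preceq6\kappa\nabla^2G_k$ for all $k,m$. By (17) below, $f$ is matrix $7\kappa$-stable. The computation in Appendix A.4, with $a=\kappa$, then gives the lower bound $\frac13e^{-28T/c}\Delta$. So the two definitions of stability have polynomially different complexities.

**Exact line search.** The $c^2$ in [1] is tight for Newton's method itself, even with exact line search on matrix $c$-stable functions in the plane. We use the classical zigzag of steepest descent. Fix $1<b<c$ and put
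$$A=\operatorname{diag}(b,1/b),\qquad q=\frac{b^2-1}{b^2+1},\qquad x_t=q^t\big((-1)^t/b,\ b\big).$$
With $\rho$ as in Section 4.2, define
$$f(x)=\tfrac12x^\top Ax+\tfrac12\sum_{t\le T}\Pr\big[\|x-x_t\|<\rho\big]\,(x-x_t)^\top(I-A)(x-x_t).$$
For small $\gamma$, the added terms have disjoint supports which avoid $0$. As in (17), every Hessian of $f$ is within $O(\gamma)$ of a convex combination of $A$ and $I$. So $f$ is matrix $c$-stable and $f^\star=0$.

At $x_t$ the gradient is $Ax_t$ and the Hessian is $I$. The step $x_{t+1}-x_t$ is parallel to $Ax_t$ and orthogonal to $Ax_{t+1}$. Thus Newton's method with exact line search visits the points $x_t$, and $f(x_T)=q^{2T}f(x_0)$.

## 7 Conclusion

Under the stability condition of [1], Newton's method needs order $c^2$ steps to halve the gap, and the best possible method needs order $c^{3/2}$. Reaching order $c$ requires a stronger assumption.

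Our lower bound concerns dimension-free guarantees, and its randomized form uses a very large dimension. It would be interesting to make that dimension polynomial. We also leave open the optimal rates under local stability, and for composite problems in which $f$ is stable only on a level set of $f+\psi$.

## References

[1] S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[2] R. M. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: Randomized subspace Newton. arXiv:1905.10874, 2019.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[4] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

[5] Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982, 2016.

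[6] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. arXiv:1705.07260, 2017.

[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[11] N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. arXiv:1710.10329, 2017.

[12] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

# Appendix

## A Additional proofs

### A.1 Proof of the basic bounds (Lemma 1)

The second derivative of $t\mapsto f(u+t(v-u))$ on $[0,1]$ lies between $\|v-u\|_u^2/c$ and $c\|v-u\|_u^2$. Taylor's theorem at $t=0$ gives (2). Taylor's theorem at $t=1$, with $v=x^\star$, gives the first part of (3). The second part follows from
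$$\tfrac1{8c}\|v-u\|_u^2\le\tfrac12\big(f(u)+f(v)\big)-f\big(\tfrac{u+v}2\big).$$

For the last claim, assume $\nabla f(u)\ne0$. Every descent direction enters $\mathcal Q$ and so has positive curvature. Hence $\nabla f(u)$ is orthogonal to the kernel of $\nabla^2f(u)$. By (2), a fraction $t\in(0,1]$ of the step (1) decreases $f$ by at least $(t-t^2/2)\lambda(u)^2/c>0$, as long as it stays in $\mathcal Q$. The step enters $\mathcal Q$ and therefore cannot reach the boundary again, so we may take $t=1$. Finally, the lower bound in (2) with $v=x^\star$ gives $f(u)-f^\star\le c\lambda(u)^2/2$. $\square$

### A.2 Proof of the accelerated bound (Lemma 3)

All norms in this proof are $\|\cdot\|_y$. We show by induction on $j<J$ that

$$f(a_{j+1})\le f(b_j)-\tfrac L2\|a_{j+1}-b_j\|^2.\tag{9}$$

**Consequences of (9).** Let $1\le j\le J$, and suppose (9) holds at all indices $i<j$. By convexity, for every $w$,
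$$f(a_{i+1})+\tfrac L2\|a_{i+1}-w\|^2\le f(w)+\tfrac L2\|b_i-w\|^2 .$$
Taking $w=a_i$ and using $\|b_i-a_i\|\le\|a_i-a_{i-1}\|$ gives

$$f(a_j)+\tfrac L2\|a_j-a_{j-1}\|^2\le f(y).\tag{10}$$

Next put $\theta_i=\frac2{i+2}$ and $z_i=a_{i-1}+\frac{i+1}2(a_i-a_{i-1})$. Then $z_0=y$,
$$b_i=(1-\theta_i)a_i+\theta_iz_i,\qquad a_{i+1}=(1-\theta_i)a_i+\theta_iz_{i+1}.$$
Taking $w=(1-\theta_i)a_i+\theta_iu$ gives
$$\tfrac{(i+2)^2}4\big(f(a_{i+1})-f(u)\big)+\tfrac L2\|z_{i+1}-u\|^2\le\tfrac{i(i+2)}4\big(f(a_i)-f(u)\big)+\tfrac L2\|z_i-u\|^2 .$$
For $i<J$ we have $s(a_i)<2s$, so $f(a_i)\ge f(u)$ in both kinds of phase. Since $i(i+2)\le(i+1)^2$, these inequalities telescope to

$$\tfrac{(j+1)^2}4\big(f(a_j)-f(u)\big)+\tfrac L2\|z_j-u\|^2\le\tfrac L2R^2.\tag{11}$$

This is the bound in the lemma, so it remains to complete the induction.

**The extrapolation stays in $\Omega$.** Let $j<J$. By (11), the points $z_0,\dots,z_j$ lie within $R$ of $u$. So do their convex combinations $a_{j-1},a_j,b_j$, which therefore lie within $2R$ of $y$.

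We claim that $f(b_j)<f(x_0)$. This is clear for $j=0$. For $j\ge1$, let $e=a_j-a_{j-1}$. By (10), both $a_{j-1}$ and $a_j$ are in $\Omega$. Let $t\in[0,\frac{j-1}{j+2}]$ be such that $a_j+te\in\mathcal Q$. On the segment from $a_{j-1}$ to $a_j+te$, the function $f-\frac L2\|\cdot-a_j\|^2$ is concave. Together with (10), this gives
$$\begin{aligned}f(a_j+te)&\le f(a_j)+t\big(f(a_j)-f(a_{j-1})+L\|e\|^2\big)\\&\le(1-t)f(a_j)+t\big(2f(y)-f(a_{j-1})\big)<f(x_0).\end{aligned}$$
The last step uses $s(a_{j-1})<2s$. So the segment never reaches the boundary of $\mathcal Q$, which proves the claim.

**The gradient step stays in $\Omega$.** Let $x$ be the last point of $[b_j,a_{j+1}]$ in $\Omega$. The Hessian bound on $\Omega$ gives
$$f(x)\le f(b_j)-\tfrac L2\|x-b_j\|^2<f(x_0).$$
In an early phase, it also follows that $\|x-b_j\|^2\le2s(x)/L\le14s/L<R^2$, by (4). Thus $x$ is interior to $\Omega$ in both kinds of phase. Hence $x=a_{j+1}$, and (9) holds. $\square$

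### A.3 Proof of the curvature comparison (Lemma 4)

**Structure of $\Psi$.** The function $\Psi$ is convex and positively homogeneous of degree two. Let $v$ be the unique minimizer in (5) at $x$. Keeping $v-x$ fixed while $x$ varies gives an upper bound on $\Psi$ which is tight at $x$ and has a $4\kappa^2$-Lipschitz gradient. So $\Psi$ has the Lipschitz gradient
$$\nabla\Psi(x)=\kappa^2D^\top(Dv)_+ .$$

Let $A=\{i:v_i=x_i\}$ and $E=\{i:(Dv)_i>0\}$. Define the quadratic form

$$\Gamma_x(d)=\min\Big\{\kappa^2\sum_{i\in E}(Du)_i^2+\|u-d\|^2\ :\ u=d\text{ on }A\Big\}.\tag{12}$$

For $d=x$, the vector $v$ satisfies the optimality conditions of (12). So $\Psi(x)=\frac12\Gamma_x(x)$, and $v$ is a linear function of $x$ once $(A,E)$ is given. By the optimality conditions of (5), the points $x$ with a given pair $(A,E)$ form a convex cell defined by linear inequalities. There are finitely many cells, and their boundaries have measure zero. In the interior of a cell, $\nabla^2\Psi(x)[d]=\Gamma_x(d)$.

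Call $x\in\mathbb R^n$ regular if all the vectors $\pm x_{\le k}$ are interior to their cells.

**Parts (i) and (ii).** Suppose $x_{\ge k}=0$. In (5), setting $v_i=0$ for $i\ge k$ preserves feasibility and increases no term. So the minimizer vanishes on these coordinates, and appending another zero to $x_{\le k}$ changes neither the value nor the gradient of $\Psi$. The same holds for $-x$. The remaining part of $g_{k+1}-g_k$ is a quadratic form in $x_{\ge k}$. This proves (i).

Taking $u=d$ in (12) gives $\Gamma_x(d)\le\kappa^2\|Dd\|^2$. Therefore

$$B_k(d)+C_k(d)\le\nabla^2g_k(x)[d]\le3\kappa B_k(d)+C_k(d).\tag{13}$$

This proves (ii) and strong convexity.

**Setup for (iii).** Fix $k<m$ and $d_{\ge k}=y_{\ge k}$. Let $v,A,E$ refer to $y_{\le m}$, and let $\Gamma^\pm=\Gamma_{\pm y_{\le m}}(\pm d_{\le m})$. With $\Gamma=\Gamma^++\Gamma^-$, and all forms $B,C$ evaluated at $d$,
$$\nabla^2g_m(y)[d]=\Gamma+B_m+C_m .$$
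For a vector $w$ indexed by $I=\{k,\dots,m\}$, define
$$\mathcal E(w)=\kappa^2\|(Dw)_+\|^2+\|w-y_I\|^2 .$$

**Upper bound in (iii).** We first cover $y_I$ by tents. For $k<j\le m$ let $\ell_j=\min\{j-k,\kappa\}$, and for $i\in I$ let
$$p_i=\max_{k<j\le m}|y_j|\,\big(1-|i-j|/\ell_j\big)_+ .$$
Then $p_k=0$, and $p_i\ge|y_i|$ for $i>k$. Bounding maxima by sums gives
$$\|Dp\|^2\le2\sum_jy_j^2/\ell_j,\qquad\|p\|^2\le\kappa\sum_jy_j^2 .$$
Set $w_k=y_k$, and $w_i=p_i$ for $i>k$. Then $0\le w-y_I\le2p$ and $\|Dw\|^2\le2y_k^2+2\|Dp\|^2$. Since $1/\ell_j\le2/(j-k+1)+1/\kappa$, we obtain

$$\kappa^2\|Dw\|^2+\|w-y_I\|^2\le8\kappa C_k.\tag{14}$$

Replacing $v_I$ by $w$ is feasible in (5). As $w_k\le v_k$, this does not increase the cost of the edge $(k-1,k)$, if there is one. So optimality of $v$ gives $\mathcal E(v_I)\le\mathcal E(w)\le8\kappa C_k$.

Now test (12) with $u_i=d_i$ for $i<k$ and $u_i=\min\{v_i,w_i\}$ on $I$. We have $u=d$ on $A\cup\{k\}$, and $0\le u_i-d_i\le v_i-y_i$ on $I$. For $i\in E$ with $i\ge k$, we have $(Du)_i^2\le(Dv)_i^2+(Dw)_i^2$ and $(Dv)_i>0$. Hence, by (14),
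$$\Gamma^+\le\kappa^2\sum_{i<k}(Dd)_i^2+\mathcal E(v_I)+\kappa^2\|Dw\|^2\le\kappa B_k+16\kappa C_k .$$
The same bound holds for $\Gamma^-$. Also $B_m\le B_k+5\kappa C_k$ and $C_m\le2\kappa C_k$. Adding these and using (13),
$$\nabla^2g_m(y)[d]\le39\kappa(B_k+C_k)\le39\kappa\,\nabla^2g_k(x)[d].$$

**Lower bound in (iii).** Let $u\in\mathbb R^I$ minimize
$$\kappa^2\sum_{i\in E,\ i\ge k}(Du)_i^2+\|u-y_I\|^2\quad\text{subject to }u=y\text{ on }A\cap I .$$
This problem drops nonnegative terms from (12), so its value is at most $\Gamma^+$. We claim that $u\ge y_I$ and $\mathcal E(u)\le\Gamma^+$.

Consider the graph on $I$ with edges $(i,i+1)$ for $i\in E$, $i\ge k$. The difference $h=u-v_I$ vanishes on $A\cap I$. Subtracting the stationarity conditions for $u$ and $v$ gives, for $i\in I\setminus A$,
$$h_i+\kappa^2\sum_{j\sim i}(h_i-h_j)=\begin{cases}\kappa^2(v_k-v_{k-1})_+&i=k,\\0&i>k.\end{cases}$$
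If $k=1$, the first case does not occur, because $1\in A$. The right side is nonnegative, so $h$ has no negative minimum. Hence $u\ge v_I\ge y_I$. The same argument applied to $-h$ shows that $h=0$ outside the connected component of $k$.

If $k\le i<m$ and $i\notin E$, then $i+1$ lies outside that component, and so $(Du)_i=(Dv)_i-h_i\le0$. Such edges contribute nothing to $\mathcal E(u)$, which proves the claim.

For $i<j$ in $I$, the claim and Cauchy–Schwarz give
$$y_j-y_i\le(u_i-y_i)+(u_j-u_i)\le(u_i-y_i)+\sqrt{(j-i)\Gamma^+}/\kappa .$$
Apply the same argument to $-y$. We obtain numbers $r_i\ge0$ with $\sum_ir_i^2\le\Gamma$ such that

$$|d_j-d_i|\le r_i+\sqrt{(j-i)\Gamma}/\kappa\qquad(k\le i<j\le m).\tag{15}$$

Let $I_0=\{i:k\le i<\min(m,k+\kappa)\}$. There is an index $j\in I$, larger than every index in $I_0$, with
$$j-k\le2\kappa^{3/2},\qquad d_j^2\le\kappa^{-1/2}(B_m+C_m).$$
Indeed, if $m-k\le2\kappa^{3/2}$, take $j=m$ and use $\kappa d_m^2\le C_m$. Otherwise, the interval $[k+\kappa,\,k+2\kappa^{3/2}]$ contains at least $\kappa^{3/2}$ indices of $I$. One of them works, because $\sum_{i\le m}d_i^2\le\kappa B_m$.

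By (15), every $i\in I_0$ satisfies
$$d_i^2\le3r_i^2+3\kappa^{-1/2}(2\Gamma+B_m+C_m).$$
Since $\sum_{i\in I_0}\frac1{i-k+1}\le1+\ln\kappa\le\frac43\sqrt\kappa$, it follows that
$$\Sigma:=\sum_{i\in I_0}\frac{d_i^2}{i-k+1}\le11\Gamma+4(B_m+C_m).$$
Splitting the sum that defines $C_k$ gives
$$C_k\le\kappa\Sigma+2\sum_{k\le i<m}d_i^2+2\kappa C_m\le\kappa(\Sigma+2B_m+2C_m).$$
By (13) and $B_k\le B_m$, we conclude that
$$\nabla^2g_k(x)[d]\le\kappa(11\Gamma+9B_m+6C_m)\le11\kappa\,\nabla^2g_m(y)[d].\qquad\square$$

### A.4 Proof of the optimality gap (Lemma 5)

Let $a=\kappa^2+\kappa$, and let $z\in\mathbb R^n$ solve

$$aD^\top Dz+\tfrac1\kappa z+\tfrac a\kappa z_ne_n=e_1.\tag{16}$$

Define $\theta=e^{-\omega}\in(0,1)$ by $a(\theta+\theta^{-1}-2)=1/\kappa$. Then $(2a\kappa)^{-1/2}\le\omega\le(a\kappa)^{-1/2}$. In particular, $\theta^{2W}\le e^{-3}$ and $\theta\ge\beta:=1-1/\kappa$.

The system (16) is the recurrence $a(z_{i-1}-2z_i+z_{i+1})=z_i/\kappa$, with boundary conditions $a(z_0-z_1)=1$ and $z_{n+1}=\beta z_n$. Its solution is
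$$z_i=Z\big(\theta^{i-1}-\alpha\theta^{2n-i-1}\big),\qquad\alpha=\frac{\theta-\beta}{\theta^{-1}-\beta}\in[0,1),\qquad Z=\frac{\kappa(1-\theta)}{1+\alpha\theta^{2n-1}} .$$

We check that $z$ minimizes $g_n$. It is positive and decreasing, so $\nabla\Psi(z)=0$. By (16), $(D^\top Dz)_i\le0$ for $i\ge2$. These are the optimality conditions for $v=-z$ in the problem defining $\Psi(-z)$. Hence the gradient of $x\mapsto\Psi(-x)$ at $z$ is $\kappa^2D^\top Dz$, and (16) says that $\nabla g_n(z)=0$.

By homogeneity, $g_n(0)-g^\star=z_1/2\in(0,Z/2]$. If $x_{>T}=0$, strong convexity gives
$$g_n(x)-g^\star\ge\frac1{2\kappa}\sum_{i=T+1}^{T+W}z_i^2\ge\frac{Z^2}{2\kappa}(1-e^{-3})^3\frac{\theta^{2T}}{1-\theta^2}.$$
Dividing,
$$\frac{g_n(x)-g^\star}{g_n(0)-g^\star}\ge\frac{(1-e^{-3})^3}{2(1+e^{-3})}\,\theta^{2T}\ge0.4\,e^{-2T/\sqrt{a\kappa}} .$$
Since $a\kappa\ge\kappa^3$, this proves the lemma.

For the quadratic chain of Section 6, the optimality condition is (16) with $a=\kappa$. The same computation applies and gives the bound $0.4\,e^{-2T/\kappa}$. $\square$

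### A.5 Proof of stability after gluing (Lemma 6)

**The Hessian of $F$.** Let $\chi_k(x)=\Pr[\tau_k(x)<\rho]$. Then
$$F=G_n+\sum_{k<n}\chi_k\,(G_k-G_{k+1}).$$
The function $\chi_k$ is the distribution function of $\zeta$ evaluated at $\gamma\ln(\gamma/\tau_k)$. It is smooth, equals $1$ near $\ker P_k$, and vanishes where $\tau_k\ge\gamma$. In operator norm,
$$\|\nabla\chi_k(x)\|\le\frac{O(\gamma)}{\|P_kx\|},\qquad\|\nabla^2\chi_k(x)\|\le\frac{O(\gamma)}{\|P_kx\|^2}.$$
By Lemma 4(i), $G_k-G_{k+1}$ has size $O(\|P_kx\|^2)$ and gradient of size $O(\|P_kx\|)$. It follows that $|F-G_n|\le O(\gamma^2)(1+\|x\|^2)$. At regular points, the product rule gives

$$\nabla^2F(x)=\mathbb E_\rho\big[\nabla^2G_{k_\rho(x)}(x)\big]+O(\gamma).\tag{17}$$

The gradient of $F$ is locally Lipschitz, so (17) also describes its weak Hessian. For small $\gamma$, $F$ is thus $1/(2\kappa)$-strongly convex with an $O(1)$-Lipschitz gradient.

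**Stability at regular points.** Fix distinct regular $x,y$, and let $e=(y-x)/\|y-x\|$. Call $\rho$ *bad* if some $\tau_k(x)$ or $\tau_k(y)$ lies in $[\gamma\rho,\rho)$. The density of $\ln\rho$ is $O(\gamma)$, so $\rho$ is bad with probability $O(\gamma\ln(1/\gamma))$. We claim that for every other $\rho$,

$$\nabla^2G_{k_\rho(y)}(y)[e]\le K\,\nabla^2G_{k_\rho(x)}(x)[e]+O(\gamma),\tag{18}$$

and likewise with $x$ and $y$ exchanged.

If the two indices are equal, this is Lemma 4(ii). Otherwise, by symmetry, assume $k=k_\rho(x)<k_\rho(y)$. Then $\tau_k(x)<\gamma\rho$ and $\tau_k(y)\ge\rho$. Hence
$$\begin{aligned}\|P_kx\|&\le\gamma\rho\big(\sqrt{1+\|y\|^2}+\|y-x\|\big)\\&\le\gamma\|P_ky\|+\gamma\|y-x\|\le\gamma\|P_kx\|+2\gamma\|y-x\| .\end{aligned}$$
So $\|P_kx\|\le4\gamma\|y-x\|$ when $\gamma\le1/2$. The vector $d=y-x+P_kx$ satisfies $P_kd=P_ky$, and $d/\|y-x\|$ is within $4\gamma$ of $e$. Since all the Hessians have norm $O(1)$, Lemma 4(iii) proves both directions of the claim.

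Average (18) over $\rho$ and use (17). As $\nabla^2F(x)[e]\ge1/(2\kappa)$, for small $\gamma$ we get

$$\nabla^2F(y)[e]\le39\kappa\,\nabla^2F(x)[e]+O\big(\gamma\ln(1/\gamma)\big)\le40\kappa\,\nabla^2F(x)[e].\tag{19}$$

**Smoothing.** Let $x\ne y$ be arbitrary. For almost every $z$, both $x-z$ and $y-z$ are regular, and the chord between them has direction $e$. Integrating (19) against $\varphi(z)$ shows that $f$ is $40\kappa$-stable on $\mathbb R^N$. Convolution makes $f$ infinitely differentiable and preserves strong convexity. Since $\varphi$ is even, $|f-F|=O(\rho_0^2)$, which gives the stated bound on $|f-G_n|$. $\square$
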